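\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\one}{{\bf 1}}
\newcommand{\id}{{\rm id}}
\numberwithin{equation}{section}

\begin{document}
\title{Recovering the singular component of a copula from ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The extended FGM copulas of Amblard and Girard, like the Marshall-Olkin copulas, have a singular component. We ask what can be learnt about such a component from $n$ observations with unknown margins. Suppose that it is carried by a bounded number of unknown monotone curves, whose slopes are bounded in size and in variation, and that the density of the other component is bounded in $L^q$, $1<q\leq\infty$. The ranks then identify the singular observations up to $O(n^{(q+1)/(3q-1)})$ errors on average, and this order is optimal for rank procedures. The singular mass can be estimated uniformly at the rate $n^{-1/2}$ if and only if $q\geq3$. For regular parametric families whose singular component has a positive density along one increasing curve, we construct a rank estimator which is semiparametrically efficient. This covers the Cuadras-Aug\'e and bivariate Marshall-Olkin copulas at all interior parameter values.
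\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair with continuous margins $F$ and $G$. Its copula $C$ is the distribution function of $(U,V)=(F(X),G(Y))$ on $I^2:=[0,1]^2$, see~\cite{NELSEN}. It has a Lebesgue decomposition
$$
C=A+S,\qquad A(u,v)=\int_0^u\!\!\int_0^v a(s,t)\,dt\,ds,
$$
where $S$ is singular. We call $p=S(1,1)$ the singular mass.

The Farlie-Gumbel-Morgenstern (FGM) copulas have $p=0$ and describe only weak dependence. Amblard and Girard~\cite{AG} enlarged this family to
\begin{equation}
\label{eqAG}
C_{\theta,\phi}(u,v)=uv+\theta(\max(u,v))\phi(u)\phi(v),
\end{equation}
and found that
\begin{equation}
\label{eqdec}
a(u,v)=1+\phi'(\min(u,v))(\theta\phi)'(\max(u,v)),\qquad
S(u,v)=\int_0^{\min(u,v)}m(t)\,dt,
\end{equation}
with $m=-\theta'\phi^2$. The upper tail dependence coefficient is $m(1)$, so it comes entirely from the singular component. The same mechanism, a shock common to both variables, produces the Marshall-Olkin copulas~\cite[Section~3.1.1]{NELSEN},
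\begin{equation}
\label{eqMO}
C^{\rm MO}_{\alpha,\beta}(u,v)=\min(u^{1-\alpha}v,\,uv^{1-\beta}),
\end{equation}
which charge the curve $u^\alpha=v^\beta$.

The singular component is also what makes these models hard to fit. If the margins and the curve were known, one would see which observations lie on the curve and could write a likelihood. In copula inference, the margins are unknown and one uses ranks, which move each point by about $n^{-1/2}$. Even for a bounded density, a band of this width around the curve typically holds about $\sqrt n$ other observations, too many to neglect. The pseudo-likelihood method~\cite{GGR} and the efficiency theory of~\cite{KW,CFT,SAW} assume $p=0$. Copulas with $p>0$ are fitted instead by matching dependence coefficients~\cite{MGF} or by minimizing a kernel discrepancy~\cite{ACDF}. These methods do not separate the two kinds of observations, and we know of no efficiency theory for such copulas with two unknown margins.

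In this paper, we determine how well the separation can be done from ranks. Assume that $S$ is carried by a bounded number of unknown monotone curves with slopes bounded in size and in variation, and that $a$ is bounded in $L^q$. No smoothness is required of $a$ or of the distribution of the mass along the curves. Put
\begin{equation}
\label{eqr}
r=\frac{q+1}{3q-1}\quad(1<q<\infty),\qquad r=\frac13\quad(q=\infty).
\end{equation}
One rank procedure, the same for all $q$, misclassifies $O(n^r)$ observations on average, and no rank procedure does better uniformly. The minimax rate for $p$ is $n^{-1/2}$ if $q\geq3$. If $q<3$, it is the slower rate $n^{r-1}$, up to a logarithmic factor. The threshold $3$ is caused by the unknown margins: with known margins, $q\geq2$ is enough.

We then turn to regular parametric families in which $S$ has a positive density along one increasing curve, which may depend on the parameter. We show that the curve ties the two unknown margins together, so that the information bound is that of a model with a single unknown transformation. We attain this bound with an estimator built on a longest increasing subsequence of the data.

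The closest earlier results concern detection. Arias-Castro, Huang and Verzelen~\cite{AHV} test independence against a sparse dependent component by counting small rank differences. Yang, Azadkia and Wang~\cite{YAW} detect singular dependence with a coverage statistic, and Garc\'{\i}a and Gonz\'alez-L\'opez~\cite{GG} test independence with the longest increasing subsequence. Among our tools, counting the random points near a class of curves by an entropy bound comes from~\cite{ADHT}, where the coordinates are known. Priors with matching moments are used as in~\cite{LNS,WY}, and reaching efficiency with a growing number of moments is an idea of~\cite{CHAM,NEWEY}.

Section~\ref{secdef} defines the procedure and bounds its error. Section~\ref{secrate} gives the minimax rates, and Section~\ref{seceff} treats efficiency. Section~\ref{secsub} applies the results to~(\ref{eqAG}) and~(\ref{eqMO}). Four lemmas are proved in the appendix.

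\section{Definition and basic properties}
\label{secdef}

Fix an integer $K\geq2$. Let $\cG_K$ be the set of monotone functions $\gamma:I\to I$ which are primitives of a function $\gamma'$ such that $\sup|\gamma'|$ and the total variation of $\gamma'$ are at most $K$. Let $\cC(K)$ be the set of copulas whose singular component is carried by the graphs of at most $K$ elements of $\cG_K$. Only $K$ is supposed known. In this section, $\lesssim$ hides a factor depending only on $K$.

We observe independent copies $(X_i,Y_i)$, $1\leq i\leq n$, of $(X,Y)$. Observation $i$ is {\it singular} if $(U_i,V_i)$ lies on one of the graphs, and {\it regular} otherwise. The set $\cS$ of singular observations has a binomial $(n,p)$ cardinality. If $F_n$ and $G_n$ are the empirical distribution functions of the $U_i$ and the $V_i$, then $\hat U_i=F_n(U_i)$ and $\hat V_i=G_n(V_i)$ are the observed ranks divided by $n$. A {\it chain} is a set of observations, ordered by their first coordinates, along which the second coordinate is monotone.

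For a real function $e$ on a totally ordered set, introduce
$$
[e]_k=\sup|e|+\sup_{z_0\leq\dots\leq z_k}\sum_{j=1}^k|e(z_j)-e(z_{j-1})|.
$$
This is a norm, it does not increase under composition with a monotone map, and $[e]_{2k}\leq2[e]_k$. Let $\cK_n$ be the set of integers in $[n^{1/3},n]$. By Lemma~\ref{lemvc}, there is an absolute constant $c_0$ such that the event
$$
\Omega_n=\left\{[F_n-\id]_k+[G_n-\id]_k\leq c_0\sqrt{k/n}\ \mbox{ for all }k\in\cK_n\right\}
$$
satisfies $n\PP(\Omega_n^c)\to0$. Given a chain and $\gamma\in\cG_K$, consider the true and observed residuals $e_i=V_i-\gamma(U_i)$ and $\hat e_i=\hat V_i-\gamma(\hat U_i)$ as functions on the chain.

\begin{prop}
\label{proptransfer}
On $\Omega_n$, one has $[\hat e-e]_k\leq2Kc_0\sqrt{k/n}$ for every chain, every $\gamma\in\cG_K$ and every $k\in\cK_n$.
\end{prop}

\Proof Both coordinates are monotone along the chain, so that
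$[\hat e-e]_k\leq[G_n-\id]_k+[\gamma\circ F_n-\gamma]_k$. Write $\gamma\circ F_n-\gamma=(F_n-\id)g$, where
$$
g(u)=\int_0^1\gamma'\big((1-s)u+sF_n(u)\big)\,ds.
$$
The argument of $\gamma'$ is non-decreasing in $u$. Hence $\sup|g|$ and the variation of $g$ are at most $K$, which gives $[(F_n-\id)g]_k\leq2K[F_n-\id]_k$.
\CQFD

Call a chain {\it admissible} if, for some $\gamma\in\cG_K$,
$$
[\hat e]_k\leq2Kc_0\sqrt{k/n}\quad\mbox{for all }k\in\cK_n.
$$
Let $\hat\cS$ be a union of at most $K$ admissible chains with the largest possible cardinality, chosen by a fixed rule from the ranks. Define
$$
\hat S(u,v)=\frac1n\sum_{i\in\hat\cS}\one\{\hat U_i\leq u,\hat V_i\leq v\},\qquad\hat p=|\hat\cS|/n.
$$
We make no claim on the cost of computing $\hat\cS$; a fast substitute is given in Section~\ref{seceff} under stronger assumptions. The error is governed by
$$
\omega_a(x)=\sup\left\{\int_Ba\ :\ B\subset I^2\mbox{ has area at most }x\right\}.
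$$

\begin{theo}
\label{theoupper}
For every $C\in\cC(K)$,
$$
\E|\hat\cS\triangle\cS|\lesssim\min_{k\in\cK_n}\left\{k+n\,\omega_a\left(\frac1{\sqrt{nk}}\right)\right\}.
$$
\end{theo}

\Proof Fix $k\in\cK_n$ and put $w=(nk)^{-1/2}$. Note that $kw=\sqrt{k/n}\geq1/k$. The contribution of $\Omega_n^c$ to the expectation is bounded. There are three steps.

1. On $\Omega_n$, the observations lying on one graph form a chain with $e=0$, which is admissible by Proposition~\ref{proptransfer}. Thus $|\hat\cS|\geq|\cS|$, and
\begin{equation}
\label{eqfalse}
|\hat\cS\triangle\cS|\leq2|\hat\cS\setminus\cS|.
\end{equation}
By the same proposition, every admissible chain satisfies $[e]_k\lesssim kw$ for some $\gamma\in\cG_K$.

2. We construct a non-random family $\mathcal T$ of sets of area $\lesssim w$, with $\log|\mathcal T|\lesssim k$, such that the points $(U_i,V_i)$ of any such chain lie in one of these sets.

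The function $\gamma'$ is a difference of two non-decreasing functions bounded by $2K$. Round their arguments and their values to multiples of $1/k$, and round $\gamma(0)$ in the same way. After integration, this gives a function $\tilde\gamma$, taken from a fixed list of logarithmic size $\lesssim k$, with
$$
|\gamma(0)-\tilde\gamma(0)|+\int_0^1|\gamma'-\tilde\gamma'|\lesssim1/k\leq kw.
$$
The residuals $\tilde e_i=V_i-\tilde\gamma(U_i)$ therefore satisfy $[\tilde e]_k\lesssim kw$.

Cut $I^2$ into $k$ columns of equal width and set $l_0=0$. If column $j$ meets the chain, let $l_j=\lfloor\min\tilde e_i/w\rfloor$ and $h_j=\lceil\max\tilde e_i/w\rceil$, the extrema being taken in this column. Otherwise let $l_j=h_j=l_{j-1}$. Then
$$
\sum_j(h_j-l_j)\leq\frac{[\tilde e]_{2k}}w+2k\lesssim k,\qquad
\sum_j|l_j-l_{j-1}|\leq\frac{[\tilde e]_k}w+k\lesssim k.
$$
The chain lies in the set defined, in column $j$, by $l_jw\leq v-\tilde\gamma(u)\leq h_jw$. Its area is at most $\sum_j(h_j-l_j)w/k\lesssim w$. It is determined by $\tilde\gamma$ and a vector of ${\mathbb Z}^{2k}$ with $\ell^1$ norm $\lesssim k$. The logarithm of the number of such vectors is $\lesssim k$.

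3. The number $N_B$ of regular observations in $B\in\mathcal T$ is binomial. Its mean is $\lesssim n\omega_a(w)$, since $\omega_a$ is subadditive. Jensen's inequality and $\E\exp(N_B)\leq\exp(2\E N_B)$ give
$$
\E\max_{B\in\mathcal T}N_B\leq\log|\mathcal T|+2\max_B\E N_B\lesssim k+n\omega_a(w).
$$
On $\Omega_n$, $|\hat\cS\setminus\cS|\leq K\max_BN_B$, and~(\ref{eqfalse}) concludes.
\CQFD

Many copula densities explode at the corners of the square. As in~\cite{OGV}, we control this with the weight
$$
b(u,v)=[u(1-u)v(1-v)]^{-1/2}.
$$

\begin{coro}
\label{coronormal}
Let $C\in\cC(K)$.
\begin{itemize}
\item[(i)] $\E\sup|\hat S-S|\lesssim n^{-1/2}+n^{-1}\E|\hat\cS\triangle\cS|$, and this tends to zero.
\item[(ii)] If $a\leq a_0+cb$ with $a_0\in L^3(I^2)$ and $c>0$, then $\E|\hat\cS\triangle\cS|=o(\sqrt n)$, and $\sqrt n(\hat p-p)$ converges in law to $N(0,p(1-p))$.
\end{itemize}
\end{coro}

\Proof (i): Let $S_n(u,v)=n^{-1}\sum_{i\in\cS}\one\{U_i\leq u,V_i\leq v\}$ and $\Delta=\sup|F_n-\id|+\sup|G_n-\id|$. Up to an error $|\hat\cS\triangle\cS|/n$, the value $\hat S(u,v)$ lies between $S_n(u-\Delta,v-\Delta)$ and $S_n(u+\Delta,v+\Delta)$. The function $S$ is 1-Lipschitz in each variable, while $\Delta$ and $\sup|S_n-S|$ have means $\lesssim n^{-1/2}$ by~(\ref{eqvc}). For the convergence, take $k=\lceil\sqrt n\rceil$ in Theorem~\ref{theoupper} and use $\omega_a(0+)=0$.

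(ii): Fix $\eta\in(0,1/2)$. Let $a_2=\min(a,cb)$ outside $[\eta,1-\eta]^2$ and $a_2=0$ inside, so that $a_1=a-a_2\in L^3$. Give each regular observation the type $j\in\{1,2\}$ with probability $a_j/a$. H\"older's inequality shows that $\omega_{a_1}(x)=o(x^{2/3})$. Step~3 above, with $k=\lceil\eta\sqrt n\rceil$, bounds the expected number of observations of type~1 in $\hat\cS$ by $O(\eta\sqrt n)+o(\sqrt n)$. For type~2, Lemma~\ref{lemchain} gives $O(1+\eta^{1/4}\sqrt n)$. The constants in the $O$ terms do not depend on $\eta$, so~(\ref{eqfalse}) yields the first claim. The second follows from the central limit theorem for $|\cS|$.
\CQFD

\section{Rates of convergence}
\label{secrate}

Let $\cC_q(K)=\{C\in\cC(K):\|a\|_q\leq K\}$, and let $r$ be given by~(\ref{eqr}). Note that $r\leq1/2$ if and only if $q\geq3$.

\begin{theo}
\label{theorate}
Let $1<q\leq\infty$. The following bounds hold for large $n$, with constants depending only on $q$ and $K$.
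\begin{itemize}
\item[(i)] With the infimum taken over all procedures based on the ranks,
$$
n^r\lesssim\inf_{\check\cS}\sup_{C\in\cC_q(K)}\E|\check\cS\triangle\cS|\lesssim n^r.
$$
\item[(ii)] With the infimum taken over all estimators, and $F,G$ ranging over all continuous margins,
$$
n^{-1/2}+\frac{n^{r-1}}{(\log n)^6}\lesssim\inf_{\check p}\sup_{C\in\cC_q(K)}\sup_{F,G}\E|\check p-p|\lesssim n^{-1/2}+n^{r-1}.
$$
\end{itemize}
The upper bounds are achieved by $\hat\cS$ and $\hat p$. The lower bounds hold even among symmetric copulas whose singular component lies on the diagonal.
\end{theo}

\Proof H\"older's inequality gives $\omega_a(x)\leq Kx^{1-1/q}$, and $r$ solves
\begin{equation}
\label{eqbalance}
r=1-\tfrac12(1+r)(1-1/q).
\end{equation}
The upper bounds follow from Theorem~\ref{theoupper} with $k=\lceil n^r\rceil$. The lower bound $n^{-1/2}$ already holds with known margins for the copulas $p\min(u,v)+(1-p)uv$, for which the binomial variable $|\cS|$ is sufficient. By Lemma~\ref{lemramsey}, it is enough to consider rank estimators in~(ii). The rest of the proof has five steps.

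1. {\it A family of copulas.} Let $N=\lfloor n^r/64\rfloor$ and $w=1/(8\sqrt{nN})\leq1/(8N)$. Cut $I$ into equal intervals $J_1,\dots,J_N$. Let $\pi$ be a symmetric law on $[-1,1]$, made of a possible atom at $0$ and a density bounded by~1. Denote by $Q_j^\pi$ the law of
$$
(T+w\xi,\,T-w\xi),
$$
where $T$ is uniform on the middle quarter of $J_j$, and $\xi$ is independent of $T$ with law $\pi$. This law is symmetric and lives in $J_j^2$. It gives mass $\pi\{0\}$ to the diagonal, and elsewhere has a density at most $2N/w$. For such laws $\pi_j$ and weights $\lambda_j\in I$, set
\begin{equation}
\label{eqnu}
\nu=2n\,{\rm Leb}+\sum_{j=1}^N\lambda_jQ_j^{\pi_j}.
\end{equation}
The absolutely continuous part of $\nu/\nu(I^2)$ has a density at most $1+N(nw)^{-1}\one\{|x-y|\leq2w\}$. By~(\ref{eqbalance}), its $L^q$ norm is at most
$$
1+32Nn^{-1}(nN)^{(1-1/q)/2}\leq3/2.
$$
The two margins of $\nu/\nu(I^2)$ are equal, with a bounded density which is at least $128/129$. Its copula therefore satisfies $\|a\|_q\leq\frac32(129/128)^2\leq2$. It is symmetric, its singular component is on the diagonal, and
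\begin{equation}
\label{eqp}
p=\frac{\sum_j\lambda_j\pi_j\{0\}}{2n+\sum_j\lambda_j}.
\end{equation}

2. {\it What the ranks reveal about an isolated point.} Fix $j$. Consider a configuration with three independent parts: a possibly random number of independent uniform points of $I^2$, some points with both coordinates outside $J_j$, and one point $(T+wx,T-wx)$. Condition on $T$, on the second part, on the number and ranks of the uniform points, and on those of their coordinates which fall outside $J_j$.

The remaining $M_1$ abscissas and $M_2$ ordinates are, once sorted, the order statistics of two independent uniform samples on $J_j$. The ranks of the whole configuration are determined by how many of them fall below $T+wx$ and $T-wx$, respectively. This pair of counts has the law
$$
\rho_x={\rm Bin}(M_1,z+Nwx)\otimes{\rm Bin}(M_2,z-Nwx),
$$
where $z\in[3/8,5/8]$ is the relative position of $T$ in $J_j$. The vector $\rho_x$ is polynomial in $x$. For every complex $x$, summation over the possible counts gives
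\begin{equation}
\label{eqchi}
\sum\frac{|\rho_x|^2}{\rho_0}=\left(1+\frac{|Nwx|^2}{z(1-z)}\right)^{M_1+M_2}\leq\exp(D|x|^2),\qquad D=\frac{N(M_1+M_2)}{15n}.
\end{equation}

3. {\it Lower bound in (i).} Take $\lambda_j=1$, and let every $\pi_j$ be the equal mixture of the point mass at $0$ and the uniform law. Draw $n$ observations from $\nu/\nu(I^2)$. With probability at least $N/(6n)$, observation $i$ comes from some $Q_j^{\pi_j}$ and is the only one to come from it. Given this event, it is singular with probability $1/2$, and Step~2 applies with $\E D\leq2/15$.

For $x\in[-1,1]$, (\ref{eqchi}) bounds the Kullback divergence of $\rho_x$ from $\rho_0$ by $D$. By Pinsker's inequality, the laws of the ranks in the singular and regular cases are at total variation distance at most $\E\sqrt{D/2}<1/2$. The conditional probability of misclassifying $i$ is thus at least $1/4$. Summing over $i$ gives $\E|\check\cS\triangle\cS|\geq N/24$.

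4. {\it Two priors for (ii).} Let $L=\lceil\log n\rceil$, $\varepsilon=(L+1)^{-2}$, and let $g_0$, $g_1$ be as in Lemma~\ref{lemlegendre}. Let $\pi^0$ be the uniform law on $[-1,1]$, and let $\pi^1$ be the sum of $(1-g_0)\pi^0$ and an atom of mass $\varepsilon$ at $0$. These two laws have the same moments up to order $L$.

Define priors $\PP_+$ and $\PP_-$ under which the pairs $(\pi_j,\lambda_j)$ are independent. With probability $1/2$, $\pi_j=\pi^1$ and $\lambda_j$ has density $1\pm g_1$. Otherwise, $\pi_j=\pi^0$ and $\lambda_j$ has density $1\mp g_1$. Under $\PP_\pm$,
$$
\sum_j\lambda_j\pi_j\{0\}=\frac{\varepsilon N}2\left(\frac12\pm\varepsilon^2\right)+O_P(\sqrt N),\qquad
\sum_j\lambda_j=\frac N2+O_P(\sqrt N).
$$
By~(\ref{eqp}), $p=p_\pm+O_P(\sqrt N/n)$, where $p_+$ and $p_-$ are non-random and
\begin{equation}
\label{eqgap}
p_+-p_-\geq\varepsilon^3N/(3n).
\end{equation}
The fluctuations are negligible compared with this gap.

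5. {\it The priors cannot be told apart.} Draw $\nu$ from one of the priors, and then a Poisson process with intensity $\nu$. It is the superposition of $N+1$ independent processes, one for each term of~(\ref{eqnu}). We pass from $\PP_+$ to $\PP_-$ one index $j$ at a time.

Identify a law $Q$ with the law of a one-point configuration. Write $\emptyset$ for the law of the empty configuration and $*$ for superposition. The Poisson process with intensity $\lambda Q$ has the law $\sum_{i\geq0}\lambda^i(Q-\emptyset)^{*i}/i!$. By Lemma~\ref{lemlegendre}, integration against $g_1$ cancels the terms $i=0,2,3,\dots,L$. The two laws of the $j$th process thus differ by
$$
\varepsilon^2\big(Q_j^{\pi^1}-Q_j^{\pi^0}\big)+R,\qquad\|R\|_1\leq2\sum_{i>L}2^i/i!=O(n^{-2}).
$$
By Step~2, the first term changes the law of the ranks by at most
$$
\E\left\|\int\rho_x\,d(\pi^1-\pi^0)(x)\right\|_1.
$$
The Cauchy-Schwarz inequality and~(\ref{eqchi}) give $\|\rho_x\|_1\leq\exp(D|x|^2/2)$. By Cauchy's formula on the circle $|x|=8$, the coefficient of $x^i$ in $\rho_x$ has norm at most $8^{-i}\exp(32D)$. Since $M_1$ and $M_2$ are Poisson with mean $2n/N$,
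$$
\E\exp(32D)\leq\E\exp(5NM_1/n)=O(1).
$$
The terms with $i\leq L$ integrate to zero, so the change is $O(8^{-L})=O(n^{-2})$.

After summing over $j$, the laws of the ranks under the two priors are at distance $O(1/n)$. With probability tending to one, the process has at least $n$ points. Choosing $n$ of them at random produces a sample from $\nu/\nu(I^2)$, whose ranks can be read from those of the process. Hence, under one of the priors, any rank estimator has an error at least $(p_+-p_-)/4$ with probability at least $1/2-o(1)$. The result follows from~(\ref{eqgap}).
\CQFD

\noindent{\bf Remark.} If the margins are known, take the largest set of observations lying on $K$ graphs from $\cG_K$. Bounded convex functions on $I$ with a bounded Lipschitz constant have uniform $\epsilon$-entropy $O(\epsilon^{-1/2})$~\cite{BRON}. The same then holds for $\cG_K$, whose elements are differences of such functions. Steps~1 and~3 of the proof of Theorem~\ref{theoupper} now bound the mean number of errors by a multiple of $k+n\omega_a(k^{-2})$, which can be made $O(\sqrt n)$ when $q\geq2$. For $2\leq q<3$, the parametric rate is therefore lost solely because the margins are unknown.

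\section{Efficient estimation}
\label{seceff}

Consider a family $\{C_\vartheta\}$ indexed by an open set $\Theta\subset{\mathbb R}^d$. Suppose that the singular component of $C_\vartheta$ is carried by the graph of an increasing bijection $\gamma_\vartheta$ of $I$. Put $\delta=\one\{V=\gamma_\vartheta(U)\}$ and $Z=(\delta,U,V)$. List the monomials $u^iv^j$ and $\delta u^iv^j$ as $\psi_1,\psi_2,\dots$, and set $\tau_l(\vartheta)=\E_\vartheta\psi_l(Z)$.

Let $P_\vartheta$ be the law of $(U,\gamma_\vartheta^{-1}(V))$. It has the copula $C_\vartheta$, and the curve has become the diagonal. Let $\mu$ be the sum of the Lebesgue measure on $I^2$ and the uniform law on the diagonal. We assume:
\begin{itemize}
\item[(a)] $P_\vartheta$ has a density $f_\vartheta$ with respect to $\mu$, and $\vartheta\mapsto\sqrt{f_\vartheta}$ is continuously differentiable in $L^2(\mu)$. The score is denoted by $\dot\ell$.
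\item[(b)] There are an integer $L_0$ and a map $\Psi$, of class $C^1$ on an open set, such that $\vartheta=\Psi(\tau_1(\vartheta),\dots,\tau_{L_0}(\vartheta))$ on $\Theta$.
\end{itemize}
The next two conditions are needed only at the true parameter, which we drop from the notation.
\begin{itemize}
\item[(c)] $\gamma$ is of class $C^1$ on $I$, and $a/b$ is bounded.
\item[(d)] $f$ is positive and $C^1$ on each of the two open triangles bordering the diagonal, and $m(x):=f(x,x)$ is positive and $C^1$ on $(0,1)$. The functions $x(1-x)\partial_x\log f$, $y(1-y)\partial_y\log f$ and $x(1-x)(\log m)'$ are bounded.
\end{itemize}

\subsection{The longest increasing subsequence}

Let $\tilde\cS$ be a longest increasing chain, chosen by a fixed rule from the ranks. It can be computed in $O(n\log n)$ operations.

\begin{prop}
\label{proplis}
Under (c) and (d), $|\tilde\cS\triangle\cS|=o_P(\sqrt n/\log n)$.
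\end{prop}

\Proof Since $\cS$ is an increasing chain, $|\tilde\cS|\geq|\cS|$, and it suffices to count the regular observations in $\tilde\cS$. Let $\eta=(\log n)^{-8}$. By Lemma~\ref{lemchain}, there are $O_P(\sqrt n)$ of them, and only $O_P(\sqrt n/(\log n)^2)$ have their abscissa outside $[\eta,1-\eta]$.

Write $\tilde O$ for bounds which hold up to a power of $\log n$, with probability tending to one. By~(d), $m$ is bounded below by a multiple of a power of $u(1-u)$. Since $V$ is uniform, $\gamma(u)\geq\int_0^um$ and $1-\gamma(u)\geq\int_u^1m$. So, with $J=[\eta/2,1-\eta/2]$, we have $1/m=\tilde O(1)$ on $J$ and $a=\tilde O(1)$ on $J\times\gamma(J)$. Binomial tail bounds on a grid give two facts, uniformly in the location. An interval of $J$ containing no singular abscissa has length $\tilde O(1/n)$. A square of side $n^{-1/2}$ contains $\tilde O(1)$ regular observations of $J\times\gamma(J)$.

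Let $(u,v)$ be a regular point of $\tilde\cS$ with $u\in[\eta,1-\eta]$. Let $s<u<t$ be the abscissas of the nearest singular points of $\tilde\cS$, with $s=0$ or $t=1$ if there is none. The $j$ points of $\tilde\cS$ between them are regular and lie in $B=[s,t]\times[\gamma(s),\gamma(t)]$. They could be replaced by all the singular observations with abscissa in $(s,t)$. By maximality there are at most $j$ of these, so $[s,t]\cap J$ has length $\tilde O(j/n)$.

As $j=\tilde O(\sqrt n)$, we get $[s,t]\subset J$ and $t-s=\tilde O(n^{-1/2})$. Since $\gamma$ is Lipschitz, $B$ then contains $\tilde O(1)$ regular observations. Thus $j=\tilde O(1)$, $t-s=\tilde O(1/n)$ and $|v-\gamma(u)|=\tilde O(1/n)$, uniformly over the points considered. Only $\tilde O(1)$ regular observations of $J\times\gamma(J)$ are this close to the curve.
\CQFD

\subsection{The information bound}

For $H\in C_c^\infty(0,1)$, let $\Phi_t$ be the flow of the vector field $H$. Composing the distribution function of $P_\vartheta$ with $\Phi_t$ in both variables changes the margins and preserves the copula. On square roots of densities, this operation is a strongly continuous unitary group $\mathcal U_t$ of $L^2(\mu)$. By~(d), $\partial_t\,\mathcal U_t\sqrt f=\frac12\,\mathcal U_t(s_H\sqrt f)$, where $s_H$ is the bounded function
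$$
s_H(x,y)=\begin{cases}
H'(x)+H'(y)+H(x)\partial_x\log f+H(y)\partial_y\log f,&x\neq y,\\
H'(x)+H(x)(\log m)'(x),&x=y.
\end{cases}
$$
Hence $t\mapsto\mathcal U_t\sqrt{f_{\vartheta+th}}$ is a differentiable path with score $h^\top\dot\ell+s_H$. Let $\cN$ be the closure of the linear space $\{s_H\}$ in $L^2_0$, the space of centred square integrable functions of one observation. Define
$$
\ell_*=\dot\ell-{\rm Proj}_\cN\dot\ell,\qquad\cI_*=\E[\ell_*\ell_*^\top].
$$
If $\cI_*$ is invertible, the convolution theorem~\cite[Theorem~25.20 and Lemma~25.25]{VDV} states that the limit law of any regular estimator of $\vartheta$, in the model with unknown margins, is the convolution of $N(0,\cI_*^{-1})$ with another law. Only one unknown transformation, common to both variables, enters this bound. We now show that the second unknown margin costs nothing more.

To a function $\psi(\delta,u,v)$ of class $C^1$ in $(u,v)$, associate
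\begin{align*}
\chi_\psi(\delta,u,v)=\psi(\delta,u,v)-\E\psi(Z)&+\E\big[\partial_u\psi(Z)(\one\{u\leq U\}-U)\big]\\
&+\E\big[\partial_v\psi(Z)(\one\{v\leq V\}-V)\big],
\end{align*}
and write $\chi_l=\chi_{\psi_l}$.

\begin{prop}
\label{propspan}
Under (a), $\tau_l$ is of class $C^1$ with gradient $\E[\chi_l\dot\ell]$, and $\E[\chi_l\chi_{l'}]$ is continuous in $\vartheta$. Where (c) and (d) also hold, the closed span of the $\chi_l$ is the orthogonal complement of $\cN$ in $L^2_0$.
\end{prop}

\Proof 1. For a law $P\ll\mu$ with margins $F_P$ and $G_P$, set
$$
\tau_l(P)=\int\psi_l\big(\one\{x=y\},F_P(x),G_P(y)\big)\,dP(x,y).
$$
Then $\tau_l(P_\vartheta)=\tau_l(\vartheta)$, and Taylor's formula gives
$$
\tau_l(P)-\tau_l(P_\vartheta)=\int\chi_l\,d(P-P_\vartheta)+O(\|P-P_\vartheta\|_1^2),
$$
where $\chi_l$ is evaluated at $(\one\{x=y\},x,\gamma_\vartheta(y))$. This function of $(x,y)$ is bounded and depends continuously on $\vartheta$ in the uniform norm, because $P_\vartheta$ is continuous in total variation. The first claims follow. Moreover, $\tau_l(P)$ is invariant under the flows $\Phi_t$, so that $\chi_l$ is orthogonal to $\cN$.

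2. The margins of $P_\vartheta$ have the bounded densities $1$ and $\gamma'$. Condition~(d) and Hardy's inequality thus bound $\|s_H\|_2$ by a multiple of $\|H'\|_2$. So $s_H\in\cN$ is defined by continuity whenever $H'\in L^2(I)$ and $H(0)=H(1)=0$. Along the flow, the first margin is $\Phi_t$, whose score is $H'$. Therefore $\E[s_H|U]=H'(U)$, and this identity also extends by continuity.

3. Let $g\in L^2_0$ be orthogonal to all the $\chi_l$. Choose $H$ with $H'(U)=\E[g|U]$ and put $\tilde g=g-s_H$. Then $\tilde g$ is orthogonal to all the $\chi_l$, and $\E[\tilde g|U]=0$. With the continuous function $R(v)=\E[\tilde g\one\{V\leq v\}]$, orthogonality reads
\begin{equation}
\label{eqorth}
\E[\tilde g\psi(Z)]+\E[\partial_v\psi(Z)R(V)]=0.
\end{equation}
This holds for polynomials, and hence for every $\psi$ of class $C^1$. Take $\psi=\delta(v-\gamma(u))u^j$. It vanishes almost surely but its derivative does not, and~(\ref{eqorth}) becomes
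$$
\int_0^1u^jR(\gamma(u))m(u)\,du=0,\qquad j\geq0.
$$
Since $m>0$ and $\gamma$ is onto, $R=0$. Now~(\ref{eqorth}) says that $\tilde g$ is orthogonal to all polynomials in $Z$. Thus $\tilde g=0$ and $g\in\cN$.
\CQFD

\subsection{An efficient estimator}

Let $T^L$, $\tau^L$ and $\chi^L$ be the vectors whose coordinates, for $l\leq L$, are
$$
T_l=\frac1n\sum_{i=1}^n\psi_l\big(\one\{i\in\tilde\cS\},\hat U_i,\hat V_i\big),
$$
$\tau_l$ and $\chi_l$. Let $\Gamma_L(\vartheta)$ be the Jacobian matrix of $\tau^L$, let $\Sigma_L(\vartheta)$ be the covariance matrix of $\chi^L$, and put $B_L=\Gamma_L^\top(\Sigma_L+L^{-1}{\rm Id})^{-1}$. Starting from $\tilde\vartheta=\Psi(T^{L_0})$, define
\begin{equation}
\label{eqest}
\hat\vartheta=\tilde\vartheta+\big[B_L(\tilde\vartheta)\Gamma_L(\tilde\vartheta)\big]^{-1}B_L(\tilde\vartheta)\big(T^L-\tau^L(\tilde\vartheta)\big),
\end{equation}
with a fixed arbitrary value when this expression is undefined.

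\begin{theo}
\label{theoeff}
Assume (a) and (b). There is a non-random sequence $L=L_n\to\infty$ such that, at every $\vartheta$ satisfying (c) and (d), the matrix $\cI_*$ is invertible and
$$
\sqrt n(\hat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\cI_*^{-1}\ell_*(Z_i)+o_P(1).
$$
At such a point, the rank estimator $\hat\vartheta$ is regular and semiparametrically efficient, with limit law $N(0,\cI_*^{-1})$ for all continuous margins.
\end{theo}

\Proof Write ${\mathbb G}_ng=n^{-1/2}\sum_ig(Z_i)$. There are three steps.

1. Replace $\tilde\cS$ by $\cS$ in $T_l$ and expand $\psi_l$ to second order around $(U_i,V_i)$. The linear terms are $V$-statistics with bounded kernels, and their H\'ajek projections are given by the last two terms of $\chi_l$. All remainders have a mean absolute value $O(\|\psi_l\|_{C^2}/n)$. With Proposition~\ref{proplis}, we obtain, uniformly in $L$,
\begin{equation}
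\label{eqlin}
\sqrt n(T^L-\tau^L)={\mathbb G}_n\chi^L+O_P(\kappa_L/\log n),\qquad{\mathbb G}_n\chi^L=O_P(\kappa_L),
\end{equation}
where $\kappa_L=\sum_{l\leq L}\|\psi_l\|_{C^2}$. In particular, $\sqrt n(\tilde\vartheta-\vartheta)=O_P(1)$. By~(b), $\Gamma_{L_0}$ has rank $d$. By Proposition~\ref{propspan}, it equals $\E[\chi^{L_0}\ell_*^\top]$, so $\cI_*$ is invertible.

2. The matrix $B_L$ minimizes $\E|\dot\ell-B\chi^L|^2+|B|^2/L$, where $|B|$ is the Frobenius norm. Comparison with any fixed finite combination of the $\chi_l$ shows that the minimum tends to the squared distance from $\dot\ell$ to their closed span. By Proposition~\ref{propspan}, the projection of $\dot\ell$ on this span is $\ell_*$. Hence, as $L\to\infty$,
\begin{equation}
\label{eqproj}
B_L\chi^L\to\ell_*\ \mbox{ in }L^2,\qquad B_L\Gamma_L=\E[B_L\chi^L\dot\ell^\top]\to\cI_*.
\end{equation}

3. Let $\Theta_L\subset\Theta$ be increasing compact sets whose interiors cover $\Theta$. Let $\epsilon_L$ be the modulus of continuity of $(B_L,\Gamma_L)$ on $\Theta_L$, and $M_L=1+\kappa_L+\sup_{\Theta_L}(|B_L|+|\Gamma_L|)$. Choose $L=L_n\to\infty$ so slowly that
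$$
M_L^2\left(1/\log n+\epsilon_L(n^{-1/4})\right)\to0.
$$
This choice does not depend on the true parameter. With probability tending to one, $|\tilde\vartheta-\vartheta|\leq n^{-1/4}$. So~(\ref{eqlin}) and~(\ref{eqproj}) give $B_L(\tilde\vartheta)\Gamma_L(\tilde\vartheta)=\cI_*+o_P(1)$ and
$$
\sqrt n\,B_L(\tilde\vartheta)\big(T^L-\tau^L(\tilde\vartheta)\big)={\mathbb G}_n\ell_*-\cI_*\sqrt n(\tilde\vartheta-\vartheta)+o_P(1).
$$
Substitution in~(\ref{eqest}) proves the expansion. The law of $\hat\vartheta$ does not depend on the margins, so regularity follows from Le Cam's third lemma in the model $\{P_\vartheta\}$.
\CQFD

\section{Sub-families and examples}
\label{secsub}

If $\theta$ and $\phi$ are continuously differentiable on $I$, the density in~(\ref{eqdec}) is bounded. Without knowing either function, one thus recovers the singular observations of the copula~(\ref{eqAG}) with $O(n^{1/3})$ errors on average, and Corollary~\ref{coronormal}(ii) applies to $p=-\int_0^1\theta'\phi^2$. We now apply Theorem~\ref{theoeff}. All parameters below lie in $(0,1)$. As in the examples of~\cite{AG}, $\theta$ may be unbounded at $0$.

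\subsection{The case $\theta(1)=0$}

Here $\phi$ and $\gamma$ are the identity.

1. The choice $\theta(x)=\sigma(1/x-1)$ gives the mixture $\sigma\min(u,v)+(1-\sigma)uv$, with $a=1-\sigma$ and $m=p=\sigma$. The score is a function of $\delta$, and $\E[s_H|\delta]=0$, so that $\cI_*^{-1}=\sigma(1-\sigma)$. By Proposition~\ref{proplis}, {\it the length of the longest increasing subsequence, divided by $n$, is an efficient estimator of $\sigma$}. It is asymptotically as accurate as maximum likelihood with known margins.

2. The choice $\theta(x)=x^{-\alpha}-1$ gives the Cuadras-Aug\'e copula. Then $a=(1-\alpha)\max(u,v)^{-\alpha}\leq b$, $m(t)=\alpha t^{1-\alpha}$ and $p=\alpha/(2-\alpha)$.

3. The choice $\theta(x)=\alpha(1-x)$ gives $a=1+\alpha(1-2\max(u,v))$, $m(t)=\alpha t^2$ and $p=\alpha/3$.

In each case, (a), (c) and (d) can be read from these formulas. Condition~(b) holds because the parameter is a smooth function of $p=\E\delta$.

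\subsection{The case $\phi(1)=0$}

With $\phi(x)=x(1-x)$ and $\theta(x)=\sigma/x$, one obtains $uv+\sigma(1-u)(1-v)\min(u,v)$. Here $a=1-\sigma(1-2\min(u,v))$, $m(t)=\sigma(1-t)^2$ and $p=\sigma/3$. Conditions (a)--(d) hold again.

\subsection{The case of an unknown curve}

For the Marshall-Olkin copula~(\ref{eqMO}), one has
$$
\gamma(u)=u^{\alpha/\beta},\qquad\frac1p=\frac1\alpha+\frac1\beta-1,\qquad m(u)=\alpha u^{\alpha/p-1}.
$$
The density $a$ is $(1-\alpha)u^{-\alpha}$ below the curve and $(1-\beta)v^{-\beta}$ above it. Thus $a\leq u^{-\alpha/2}v^{-\beta/2}\leq b$. On each triangle and on the diagonal, $f_\vartheta$ is a product of powers of the coordinates, with a coefficient and exponents which are smooth in $(\alpha,\beta)$. This gives (a) and (d). Condition~(b) follows from $\E\delta=p$ and $1/\E[\delta U]=1/p+1/\alpha$.

Condition~(c) holds if $\alpha\geq\beta$. If $\alpha<\beta$, it holds after the two coordinates are exchanged, which affects neither the other conditions nor the estimator~(\ref{eqest}). Consequently, $\hat\vartheta$ is a semiparametrically efficient estimator of $(\alpha,\beta)$ on the whole of $(0,1)^2$.

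\section*{Appendix: Auxiliary lemmas}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following inequality~\cite[Chapters~3 and~4]{DL}. If $P_n$ is the empirical measure of $n$ independent observations from $P$, and $\mathcal B$ is a class of sets of Vapnik-Chervonenkis dimension $v\geq1$, then
\begin{equation}
\label{eqvc}
\E\sup_{B\in\mathcal B}|P_n(B)-P(B)|\leq c\sqrt{v/n},
\end{equation}
with an absolute constant $c$.

\begin{lemm}
\label{lemvc}
There is an absolute constant $c_0$ for which $\PP(\Omega_n^c)\leq2n\exp(-2n^{1/3})$.
\end{lemm}

\Proof Let $D_k$ be the supremum in~(\ref{eqvc}) for the $U_i$ and the unions of at most $k$ intervals, a class of dimension $2k$. Separating positive and negative increments gives $[F_n-\id]_k\leq3D_k$. The bounded differences inequality gives $\PP(D_k>\E D_k+\sqrt{k/n})\leq e^{-2k}$. It remains to sum over $k\in\cK_n$ and over both margins.
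\CQFD

\begin{lemm}
\label{lemchain}
Among $n$ independent observations, suppose that each one is marked and falls in $du\,dv$ with probability at most $c\,b(u,v)\,du\,dv$. Consider a strip of width $\eta\leq1$ along one side of $I^2$. The longest chain of marked observations in this strip has expected length $O(1+\eta^{1/4}\sqrt n)$, with a constant depending only on $c$.
\end{lemm}

\Proof Apply the map $u\mapsto\arcsin\sqrt u$ to both coordinates. Chains are preserved, the density becomes at most $4c$, and the strip becomes a rectangle of area at most $\pi^2\sqrt\eta/4$. The expected number of marked chains of length $j$ is therefore at most
$$
2\binom nj\frac{(\pi^2c\sqrt\eta)^j}{j!}\leq2\left(\frac{e^2\pi^2cn\sqrt\eta}{j^2}\right)^j.
$$
This is at most $2^{1-j}$ as soon as $j^2\geq2e^2\pi^2cn\sqrt\eta$.
\CQFD

\begin{lemm}
\label{lemlegendre}
Let $\varepsilon=(L+1)^{-2}$. There are an even function $g_0$ on $[-1,1]$ and a function $g_1$ on $I$, both of modulus at most $1$, such that every polynomial $h$ of degree at most $L$ satisfies
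$$
\frac12\int_{-1}^1g_0h=\varepsilon h(0),\qquad\int_0^1g_1h=\varepsilon^2h'(0).
$$
\end{lemm}

\Proof Let $P_j$ be the Legendre polynomials and $\tilde P_j(x)=P_j(2x-1)$. Take
$$
g_0=\varepsilon\sum_{j=0}^L(2j+1)P_j(0)P_j,\qquad g_1=\varepsilon^2\sum_{j=0}^L(2j+1)\tilde P_j'(0)\tilde P_j.
$$
The identities follow from orthogonality, and the bounds from $|P_j|\leq1$ and $|\tilde P_j'(0)|=j(j+1)$. The function $g_0$ is even because $P_j(0)=0$ for odd $j$.
\CQFD

The last lemma adapts a use of Ramsey's theorem which is classical for comparison algorithms~\cite{MSM}.

\begin{lemm}
\label{lemramsey}
For every estimator $\check p:{\mathbb R}^{2n}\to I$ and every $\epsilon>0$, there is a rank estimator $p^*$ such that, for every copula,
$$
\E|p^*-p|\leq\sup_{F,G}\E|\check p-p|+\epsilon,
$$
the supremum being taken over continuous margins.
\end{lemm}

\Proof For a vector $h$ of $2n$ distinct positive even integers, let $\bar p(h)$ be the mean of $\check p$ over the cube $h+I^{2n}$. By Ramsey's theorem, there is an infinite set of such integers on which $\bar p(h)$ is within $\epsilon$ of a function of the ordering of the coordinates of $h$. Choose $h_1<\dots<h_{2M}$ in this set, $\eta\in(0,1)$, and independent uniform variables $\zeta_1,\dots,\zeta_{2M}$ on $I$. With $j=\lceil MU_i\rceil$ and $j'=M+\lceil MV_i\rceil$, put
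$$
X_i=h_j+\zeta_j+\eta U_i,\qquad Y_i=h_{j'}+\zeta_{j'}+\eta V_i.
$$
For fixed $\zeta$, these maps are strictly increasing. The copula is thus unchanged and the margins are continuous.

Outside an event of probability at most $n^2/M$, the $2n$ indices are distinct. The mean of $\check p$ with respect to $\zeta$ is then within $\epsilon+2n\eta$ of a function $p^*$ of the ranks, which does not depend on $M$ or $\eta$. Apply Jensen's inequality, and let $M\to\infty$ and $\eta\to0$.
\CQFD

\end{document}
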